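# Binary versus Gaussian Multiway Data: The Exact Range of Asymptotic Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Li showed that, over a wide range of signal-to-noise ratios (SNR), a low-rank tensor can be estimated from the signs of its noisy entries at the same rate as from the entries themselves. We determine how far this comparison can be strengthened. Consider well-conditioned tensors of fixed rank, order $K$ and dimension $d$, at or above the threshold for estimation. The probit tensor model is asymptotically equivalent to a Gaussian tensor model, in the sense of Le Cam, if and only if
$$d^{-\frac{K(K-2)}{2(K-1)}}\ll \mathrm{SNR}\ll d^{-1/4}.$$
In this window, quantization amounts to multiplying the noise variance by $\pi/2$, simultaneously for all decision problems with bounded loss. Outside it, no choice of variance gives equivalence. Both edges are sharp, with no logarithmic gap. The window is nonempty for every $K\ge3$ and empty for matrices. Its lower edge is a new phase boundary: equivalence fails for weak signals, even where the binary channel is almost exactly linear. The logistic and Laplacian links are also covered.

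## 1 Introduction

### 1.1 Motivation

Inference for low-rank tensors is best understood under Gaussian noise, while many data tensors record only presence or absence. Wang and Li (2020) connect the two settings through the model
$$Y=\operatorname{sign}(\Theta+E),$$
where $\Theta\in\mathbb R^{d\times\cdots\times d}$ has order $K$ and low CP rank, and $E$ has i.i.d. $N(0,\sigma^2)$ entries. They identify three phases in terms of $\mathrm{SNR}=\|\Theta\|_{\max}/\sigma$. In the middle phase, $d^{-(K-1)/2}\ll\mathrm{SNR}\lesssim1$, the minimax root mean squared error has order $\sigma d^{-(K-1)/2}$ with or without quantization. They conclude that little information is lost there.

Equal rates do not allow one to transfer a sharp constant, a confidence region or the power of a test from one model to the other. Such transfers are justified by asymptotic equivalence, which requires that each data set can be simulated from the other without knowing $\Theta$. This is the strongest form of the comparison, and we find exactly when it holds.

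### 1.2 Related Work

*Rates under quantization.* Davenport et al. (2014) compare quantized and unquantized minimax rates for matrices, and Wang and Li (2020) do so for tensors. These results concern one loss function and hold up to constants.

*Channel universality.* For rank-one matrices, a regular entrywise channel and the Gaussian channel with the same Fisher information give the same leading-order mutual information (Lesieur et al., 2015; Krzakala et al., 2016; Deshpande et al., 2017). Zou and Reeves (2026) prove universality of the free energy for tensors at the amplitude $d^{-(K-1)/2}$. These are the closest results to ours. In the model of Wang and Li, we show that the experiments themselves are not equivalent at that amplitude. For $K\geq3$ they become equivalent at a polynomially larger one.

*Asymptotic equivalence.* Equivalence to Gaussian white noise is known for regression, density estimation and generalized linear models (Brown and Low, 1996; Nussbaum, 1996; Grama and Nussbaum, 1998). These theorems assume smoothness, whereas the factors of a tensor have none. We borrow Nussbaum's scheme for passing from local to global equivalence. The guessing problem in our Theorem 2 is in the spirit of Brown and Zhang (1998).

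*Martingale embeddings and score identities.* Our coupling builds on the martingale embedding of Eldan, Mikulincer and Zhai (2020). We combine it with orthonormalization along nested subspaces, a device used by Reiß (2008) for random designs. The main lower bound uses the score-matching identity of Hyvärinen (2005) and higher-order scores of the kind studied by Janzamin et al. (2014).

### 1.3 Our Contributions

First, we prove a lower bound for weak signals. Between the estimation threshold and the SNR $d^{-K(K-2)/(2(K-1))}$, the Gaussian tensor with matching Fisher information cannot simulate the binary one. The obstruction comes from perturbing all $K$ factors together.

Second, we prove a lower bound for strong signals, where the Fisher information of a bit varies too much across the parameter set.

Lastly, we show that these are the only obstructions, by constructing randomizations in both directions throughout the remaining range. We know of no earlier equivalence or nonequivalence theorem for this pair of experiments.

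### 1.4 Notation and Organization

The order $K\ge2$ and rank $R\ge1$ are fixed, and $N=d^K$. Limits are taken as $d\to\infty$, possibly along a subsequence. Implicit constants do not depend on $d$. Scalar functions act on tensors entrywise. We write $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the Frobenius and maximum norms. The spectral norm is $\|A\|_\sigma=\sup\langle A,u_1\otimes\cdots\otimes u_K\rangle$, where the supremum is over unit vectors. The mode-$k$ unfolding is $\Theta_{(k)}$, and $s_R$ denotes the $R$th singular value.

Section 2 defines the experiments, Section 3 states the results, and Section 4 proves them. Section 5 concludes. Technical lemmas are in Appendix A.

## 2 Model

### 2.1 Low-rank Bernoulli and Gaussian Models

In the binary experiment $\mathcal B$, the entries $Y_i\in\{-1,1\}$, $i\in[d]^K$, are independent with $\mathbb P(Y_i=1)=f(\Theta_i)$. In the Gaussian experiment $\mathcal G_\tau$, one observes $\Theta$ plus i.i.d. $N(0,\tau^2)$ noise.

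The link $f$ is fixed and satisfies $f(-\theta)=1-f(\theta)$. Its derivative is Lipschitz near zero, with $f'(0)>0$. Let $I=f'^2/\{f(1-f)\}$ be the Fisher information, and put $\tau_f=I(0)^{-1/2}$. We assume that, for some $q\in\{1,2\}$,
$$f'(\theta)-f'(0)=O(|\theta|^q),\qquad |I(\theta)-I(0)|\asymp|\theta|^q\qquad(\theta\to0).$$
Taylor expansion verifies this for the three links of Wang and Li, each with scale $\sigma$.

**Example 1** (Probit). Here $\tau_f=\sigma\sqrt{\pi/2}$ and $1-I(\theta)/I(0)\sim(1-2/\pi)\theta^2/\sigma^2$, so $q=2$.

**Example 2** (Logistic). Here $\tau_f=2\sigma$ and $1-I(\theta)/I(0)\sim\theta^2/(4\sigma^2)$, so $q=2$.

**Example 3** (Laplacian). Here $\tau_f=\sigma$ and $1-I(\theta)/I(0)\sim2|\theta|/\sigma$, so $q=1$.

Wang and Li use the set $\mathcal D(R,\alpha)$ of tensors with CP rank at most $R$ and $\|\Theta\|_{\max}\le\alpha$. Since $f$ is fixed, $\alpha=\alpha_d$ plays the role of the SNR. This set contains all weaker signals too. To isolate one signal strength, we index both experiments by
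$$\mathcal T=\Big\{\Theta\in\mathcal D(R,\alpha):\ s_R(\Theta_{(k)})\ge\kappa\alpha\sqrt N\ \text{ for all }k\Big\},$$
where $\kappa$ is any constant in $(0,(2R)^{-K/2}/4]$. For small $\kappa$, the random CP tensors in their simulations, rescaled to maximum norm $\alpha$, lie in $\mathcal T$ with probability tending to one. Corollary 2 treats the full set $\mathcal D(R,\alpha)$.

### 2.2 Le Cam Distance

For experiments $\mathcal E=(P_\Theta)$ and $\mathcal F=(Q_\Theta)$, define
$$\delta(\mathcal E,\mathcal F)=\inf_M\sup_\Theta\|MP_\Theta-Q_\Theta\|_{\rm TV},\qquad \mathrm{LC}(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},$$
where $M$ ranges over Markov kernels (Le Cam, 1986). The distance LC obeys the triangle inequality and cannot increase when the parameter set shrinks. If it tends to zero, the risk function of any rule with loss in $[0,1]$ can be reproduced in the other experiment, uniformly up to $o(1)$.

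## 3 Statistical Properties

The results involve three conditions on $\alpha=\alpha_d$ and $\tau=\tau_d$:

- **(C1)** $\sqrt d\,(\tau/\tau_f-1)\to0$;
- **(C2)** $\alpha^q\sqrt d\to0$;
- **(C3)** $\alpha\,d^{K(K-2)/(2(K-1))}\to\infty$.

### 3.1 Upper Bound

**Theorem 1** (Equivalence). *If (C1)–(C3) hold, then $\mathrm{LC}(\mathcal B,\mathcal G_\tau)\to0$.*

For example, the minimax probabilities $\inf_{\hat\Theta}\sup_{\Theta\in\mathcal T}\mathbb P(\|\hat\Theta-\Theta\|_F\ge t)$ of the two models differ by $o(1)$, uniformly in $t$. For the probit link, the exact cost of quantization is therefore a factor $\pi/2$ in the noise variance. This is the classical efficiency loss of a sign in a scalar problem.

### 3.2 Information-theoretical Lower Bounds

We now assume that the signal is at least of the order of the estimation threshold:
$$\liminf\ \alpha\,d^{(K-1)/2}>0.\tag{1}$$

**Theorem 2** (Strong signals). *Assume (1). If $\mathrm{LC}(\mathcal B,\mathcal G_\tau)\to0$, then (C1) and (C2) hold.*

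**Theorem 3** (Weak signals). *Assume (1), (C1) and (C2). If $\alpha=O\big(d^{-K(K-2)/(2(K-1))}\big)$, then $\liminf\delta(\mathcal G_\tau,\mathcal B)>0$.*

Applying Theorem 3 along subsequences gives the full characterization.

**Corollary 1.** *Under (1), $\mathrm{LC}(\mathcal B,\mathcal G_\tau)\to0$ if and only if (C1)–(C3) hold. For $K=2$ this never happens.*

**Corollary 2.** *Under (1), the experiments indexed by all of $\mathcal D(R,\alpha)$ are not asymptotically equivalent, for any $K\ge2$ and any sequence $\tau$.*

Indeed, $\mathcal D(R,\alpha)$ contains the set $\mathcal T$ at amplitude $\min(\alpha,d^{-(K-1)/2})$, where (1) holds and (C3) fails.

### 3.3 Phase Diagram

For $K\ge3$, Corollary 1 divides the middle phase of Wang and Li into three parts. Equivalence holds only in the central one.

| Order | Estimation threshold | Lower edge | Upper edge |
|---|---|---|---|
| $2$ | $d^{-1/2}$ | no window | no window |
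| $3$ | $d^{-1}$ | $d^{-3/4}$ | $d^{-1/4}$ |
| $4$ | $d^{-3/2}$ | $d^{-4/3}$ | $d^{-1/4}$ |
| $K\ge3$ | $d^{-(K-1)/2}$ | $d^{-K(K-2)/(2(K-1))}$ | $d^{-1/4}$ |

*Table 1: The SNR window for the probit and logistic links. For the Laplacian link, the upper edge is $d^{-1/2}$.*

The lower edge has an informal explanation. Let $\lambda=\alpha\sqrt N$. The data determine each factor up to a relative error $\sqrt d/\lambda$. A perturbation of fewer than $K$ factors is seen only through sums over the remaining modes, and these sums are nearly Gaussian. The product of all $K$ perturbations involves no such averaging. Its norm is $\lambda(\sqrt d/\lambda)^K$, which vanishes exactly under (C3).

For $K=3$, the lower edge coincides with the conjectured computational threshold $\alpha\asymp d^{-K/4}$ (Richard and Montanari, 2014; Zhang and Xia, 2018). For $K\ge4$, it lies strictly between that threshold and the estimation threshold.

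## 4 Proofs

We rescale $\Theta$ so that $\tau_f=1$, and take $d$ sufficiently large throughout.

### 4.1 Proof of Theorem 1

Put $\lambda=\alpha\sqrt N$ and $\rho=d/\lambda^2$. Conditions (C2) and (C3) force $K\ge3$, and (C3) says that $d\rho^{K-1}\to0$.

Call a tensor *regular* if its side lengths lie in $[d/3,d]$, its rank is at most $R$, its entries are bounded by $\alpha$, and every unfolding has $s_R\ge\kappa\lambda/4$. Let $U_k$ be an orthonormal basis of its mode-$k$ column space, and let $P_k=U_kU_k^\top$ act on mode $k$. Each row of the unfolding has norm at most $\lambda/\sqrt d$, so each row of $U_k$ has norm $O(d^{-1/2})$. Thus $P_k$ has entries $O(1/d)$ and is bounded as an operator in the maximum norm. For two regular tensors,
$$\|P_k-P_k'\|=\|(\mathrm{Id}-P_k')P_k\|\lesssim\|\Theta-\Theta'\|_F/\lambda.\tag{2}$$
Define $\|\Delta\|_\circ=\max\{d^{-1/2}\|\Delta\|_F,\ d^{3/4}\|\Delta\|_{\max}\}$.

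Steps 1–3 prove local equivalence. For fixed $L$, we show that the distance tends to zero on the set of regular $\Theta$ with $\|\Theta-\Theta_0\|_\circ\le L$, uniformly over regular $\Theta_0$. Write $\Delta=\Theta-\Theta_0$.

**Step 1: Embedding the bits in a diffusion.** Let $\eta=\operatorname{artanh}(2f-1)$, so that $\eta(0)=0$ and $\eta'(\theta)=1+O(|\theta|^q)$. With an independent standard Brownian motion $\beta$, set
$$X_t=tY+\beta_t,\qquad 0\le t\le t_*:=\log^2d.$$
We have $\operatorname{sign}X_{t_*}=Y$ except with probability at most $Ne^{-t_*/2}$. Hence the experiment $(\mathbb P_\Theta)$ that observes this path is within $o(1)$ of the binary experiment.

Up to time $t$, coordinate $i$ has density $e^{-t/2}\cosh(\eta(\Theta_i)+X_{t,i})/\cosh\eta(\Theta_i)$ relative to Wiener measure. By Itô's formula, $X$ has drift $b_t=\tanh(\eta(\Theta)+X_t)$ in its own filtration. Define
$$b_t^0=\tanh(\eta(\Theta_0)+X_t),\qquad D_t=\operatorname{diag}\operatorname{sech}^2(\eta(\Theta_0)+X_t).$$

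Let $c_0(t)^2=e^{-t/2}\,\mathbb E\operatorname{sech}^3(\sqrt t\,G)$, where $G\sim N(0,1)$. At parameter zero, $\tanh X_{t,i}$ is a martingale that starts at $0$ and converges to $\pm1$. Its expected quadratic variation has derivative $c_0^2$, so $\int_0^\infty c_0^2=1$. Choose $c$ proportional to $c_0$ with $\int_0^{t_*}c^2=\tau^{-2}$. By (C1), the constant of proportionality is $1+o(d^{-1/2})$.

For $u,v=O(\alpha)$, uniformly in $x$,
$$\operatorname{sech}^4(u+x)\frac{\cosh(v+x)}{\cosh v}=\operatorname{sech}^3(x)\{1+(v-4u)\tanh x+O(\alpha^2)\}.$$
The odd term integrates to zero against a centered Gaussian. Therefore
$$\mathbb E_\Theta(D_t)_{ii}^2=c(t)^2\{1+O(\zeta)\},\qquad\text{where }\zeta=o(d^{-1/2}),\tag{3}$$
uniformly in $i$ and $t$.

**Step 2: A Gaussian experiment on the same space.** Let $O_t$ be an orthogonal matrix that is a continuous function of $D_t$. Let $\mathbb Q_\Theta$ be the law with bounded drift $b_t^0+c(t)O_t\Delta$, and put
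$$Z=\tau^2\int_0^{t_*}c(t)O_t^\top(dX_t-b_t^0\,dt).$$
By Lévy's characterization, $Z\sim N(\Delta,\tau^2\mathrm{Id})$ under $\mathbb Q_\Theta$. By Girsanov's theorem,
$$d\mathbb Q_\Theta/d\mathbb Q_{\Theta_0}=\exp\{\tau^{-2}(\langle Z,\Delta\rangle-\|\Delta\|_F^2/2)\}.$$
So $Z$ is sufficient, and $(\mathbb Q_\Theta)$ is exactly equivalent to the local Gaussian experiment.

Entrywise, $|b_t-b_t^0-D_t\Delta|_i\lesssim(D_t)_{ii}|\Delta_i|(\alpha^q+|\Delta_i|)$. Girsanov's theorem and (3) now give
$$\mathrm{KL}(\mathbb P_\Theta,\mathbb Q_\Theta)\lesssim d(\alpha^{2q}+d^{-3/2})+\int_0^{t_*}\mathbb E_\Theta\|D_t\Delta-c(t)O_t\Delta\|_F^2\,dt.\tag{4}$$
The first term vanishes by (C2).

**Step 3: Choosing the rotation.** Using the projectors $P_k^0$ of $\Theta_0$, set
$$\Pi_B=\prod_{k\in B}(\mathrm{Id}-P_k^0)\prod_{k\notin B}P_k^0,\qquad \Gamma_j=\sum_{|B|\le j}\Pi_B\quad(1\le j\le K),\qquad\Gamma_0=0.$$
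Call the range of $\Gamma_j-\Gamma_{j-1}$ *layer* $j$, and let $\Delta^{(j)}$ be the component of $\Delta$ in it. For nonempty $B$ we have $\Pi_B\Delta=\Pi_B\Theta$, whose norm is $O(\lambda\rho^{|B|/2})$ by (2). Hence
$$\|\Delta^{(j)}\|_F^2\lesssim d\rho^{j-1},\qquad \max_i(\Gamma_j)_{ii}\lesssim d^{j-K}.\tag{5}$$

Take $O_t$ from Lemma 4. For a unit vector $x$ in layer $j$, write $e(t)=\mathbb E_\Theta\|D_tx-c(t)O_tx\|^2$. By (3), we always have $e(t)\lesssim c(t)^2$.

Suppose that $c(t)^2\ge d^{j-K}\log^2d$. The matrix $\Gamma_jD_t^2\Gamma_j$ is a sum of independent positive semidefinite matrices of norm $O(d^{j-K})$. By Lemma 2, its eigenvalues on the range of $\Gamma_j$ lie in $[c^2/2,2c^2]$, except with probability smaller than any power of $1/d$. Independence, (3), (5) and $(D_t)_{ii}\le1$ also give
$$\mathbb E_\Theta\|\Gamma_j(D_t^2-c^2)x\|^2\lesssim\zeta^2c^4+d^{j-K}c^2.$$
Lemma 4 then yields
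$$e(t)\lesssim\zeta^2c(t)^2+d^{j-K}\log^2d.$$
At all other times, the same bound follows from $e(t)\lesssim c(t)^2$.

Use this bound for $j<K$, and use $e(t)\lesssim c(t)^2$ for $j=K$. The integral in (4) is at most a constant times
$$d\zeta^2+\sum_{j<K}d^{1+j-K}\rho^{j-1}\log^4d+d\rho^{K-1}.$$
The first and last terms vanish. Since $\rho\le d^{-1/(K-1)}$, the power of $d$ in the $j$th summand is at most $-(K-j)(K-2)/(K-1)\le-1/2$. Pinsker's inequality proves local equivalence.

**Step 4: Removing the center.** Split the indices of each of the first two modes into two parts by fair coin flips. This cuts the tensor into four blocks. Call $\Theta$ *balanced* if every part has size at least $d/3$ and the corresponding rows of $U_k$ have Gram matrix at least $\mathrm{Id}/4$. By Hoeffding's inequality, each $\Theta\in\mathcal T$ is balanced with probability $1-o(1)$, uniformly. Kernels may be averaged over the split. It therefore suffices to prove equivalence on the balanced tensors, uniformly over splits.

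Each block of a balanced tensor is regular. We replace binary blocks by Gaussian blocks one at a time. Two consecutive experiments share three blocks, and these are independent of the remaining block $A_1\times A_2\times[d]^{K-2}$.

Apply Lemma 5, with its constant $L_0$, to each shared block. Fix a countable dense subset of the balanced tensors. Let $\hat\Theta$ be its first member that is within $L_0+1$ of all three estimates in $\|\cdot\|_\circ$, with a fixed default if none exists. With probability $1-o(1)$, the error $\hat\Delta=\hat\Theta-\Theta$ has bounded $\|\cdot\|_\circ$ norm on the shared blocks.

To control the remaining block, let $E_k$ be the coordinate projection onto $A_k^c$, and put
$$M_1=U_1(U_1^\top E_1U_1)^{-1}U_1^\top E_1,\qquad M_2=\hat U_2(\hat U_2^\top E_2\hat U_2)^{-1}\hat U_2^\top E_2.$$
These act on different modes, so they commute. Since $M_1\Theta=\Theta$ and $M_2\hat\Theta=\hat\Theta$, we have $(\mathrm{Id}-M_1)(\mathrm{Id}-M_2)\hat\Delta=0$. That is,
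$$\hat\Delta=M_1\hat\Delta+M_2\hat\Delta-M_1M_2\hat\Delta.$$
The right side involves only the shared blocks. Both matrices have entries $O(1/d)$, so $\|\hat\Delta\|_\circ=O(1)$ on the whole tensor.

Now condition on the shared blocks and apply the local kernel centered at the remaining block of $\hat\Theta$. In either direction, the total variation error is $o(1)$. Four such replacements complete the proof. ∎

### 4.2 Proof of Theorem 2

**Reduction to rank one.** Place $R$ disjoint cubes of side $\lfloor d/R\rfloor$ along the diagonal. Set the tensor to $\alpha$ on cubes $2,\dots,R$ and to zero outside the cubes. On the first cube, allow any rank-one tensor with maximum norm at most $\alpha$ and root mean square at least $\alpha/4$. The nonzero singular values of every unfolding are the Frobenius norms of the cubes, so the result lies in $\mathcal T$.

Observations outside the first cube are independent of those inside and have a known law. For both lower bounds we may thus work on the first cube, whose side we rename $d$.

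**A guessing problem.** Put $n=d^{K-1}$ and $h=u/\sqrt n$. By (1), $h\le\alpha/2$ for every sufficiently small constant $u>0$. Take a sequence $\theta_0\in[0,\alpha/2]$ tending to zero. Make the $i$th mode-1 slice equal to $\theta_0+s_ih$ for $i\le d/2$, where the $s_i$ are independent uniform signs. Make the other slices equal to $\alpha$.

In either experiment, let $v$ be the total variation distance between the two possible laws of a slice. The signs are independent under the posterior. Guessing each by its posterior mode therefore stochastically maximizes the number of correct guesses. That number has law $\mathrm{Bin}(\lfloor d/2\rfloor,(1+v)/2)$. If $\mathrm{LC}\to0$, all tail probabilities of these two binomial laws must agree up to a uniform $o(1)$.

In the Gaussian experiment, $v_G=2\Phi(u/\tau)-1$. In the binary experiment, let $p_\pm=f(\theta_0\pm h)$ and $p_0=f(\theta_0)$. Monotonicity of the binomial likelihood ratio gives
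$$v_B=\max_k\int_{p_-}^{p_+}n\,\mathbb P\{\mathrm{Bin}(n-1,p)=k\}\,dp,$$
with the maximum attained at some $k=np_0+O(\sqrt n)$.

In this range, Stirling's formula gives the normal approximation to the binomial probability with relative error $O(|2p-1|n^{-1/2}+n^{-1})=o(n^{-1/2})$. The variance $p(1-p)$ also changes by only $o(n^{-1/2})$ on the interval. Thus the integral equals $\Phi(x_k+u')-\Phi(x_k-u')+o(n^{-1/2})$, where $x_k$ runs through a grid of mesh $O(n^{-1/2})$ and
$$u'=\frac{\sqrt n\,(p_+-p_-)}{2\sqrt{p_0(1-p_0)}}=u\big\{\sqrt{I(\theta_0)}+O(h)\big\}.$$
The function of $x_k$ has its maximum, with zero derivative, at $0$. Hence $v_B=2\Phi(u')-1+o(n^{-1/2})$.

Since $v_B$ stays away from one, the central limit theorem shows that agreement of the binomial tails forces $v_G-v_B=o(d^{-1/2})$. As $n\ge d$, it follows that
$$\limsup\sqrt d\,\big|\tau^{-1}-\sqrt{I(\theta_0)}\big|\le Cu.$$
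Letting $u\downarrow0$ shows that the left side is zero. The choice $\theta_0=0$ gives (C1). The choice $\theta_0=\min(\alpha/2,d^{-1/(2q)})$ then gives $\theta_0^q\sqrt d\to0$, which implies (C2). ∎

### 4.3 Proof of Theorem 3

We use the same reduction to rank one. Suppose, for a contradiction, that $\delta(\mathcal G_\tau,\mathcal B)\to0$ along a subsequence.

**Step 1: The prior.** Put $\theta=\alpha/2$, define $\varepsilon$ by $\theta\varepsilon^K\sqrt N=1$, and let $J_j=\theta^2\varepsilon^{2j}N=\varepsilon^{-2(K-j)}$. The assumptions on $\alpha$ give
$$\varepsilon\lesssim d^{-1/(2K)},\qquad \varepsilon d\gtrsim\sqrt d,\qquad J_j\lesssim d^{(K-j)/(K-1)}.\tag{6}$$
Draw $g=(g_1,\dots,g_K)$ from the standard Gaussian law on $\mathbb R^{Kd}$, conditioned on the convex set
$$\Omega=\{g:\ \|g_k\|_\infty\le2\log d,\ \|g_k\|_2\le4\sqrt d\ \text{ for all }k\}.$$
With $a_k=\mathbf 1+\varepsilon g_k$, set
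$$\Theta=\theta\,a_1\otimes\cdots\otimes a_K,\qquad\Delta=\Delta(g)=\Theta-\theta\,\mathbf 1^{\otimes K}.$$
These tensors are admissible, since all their entries are $\theta(1+o(1))$. On $\Omega$ we have $\|\Delta\|_F^2\lesssim J_1\lesssim d$ and $\|\Delta\|_{\max}\lesssim\theta\varepsilon\log d$. Consequently,
$$\alpha\sum_i|\Delta_i|^3\lesssim\alpha J_1^{3/2}N^{-1/2}\log d\to0.\tag{7}$$
To check the limit, note that (C2) gives $\alpha=o(d^{-1/4})$. The bound is $O(\alpha\log d)$ for $K\ge3$ and $O(\alpha^{5/2}\sqrt d\log d)$ for $K=2$.

**Step 2: A common form for the posteriors.** By (C1), the centered and rescaled Gaussian observation is within $o(1)$ in total variation of $Z\sim N(\Delta,\mathrm{Id})$.

Standardize each bit by its mean and variance at $\theta$. The resulting variable $X_i$ takes two values $\pm1+O(\alpha)$. Let $\nu_0$ be its law at $\Delta=0$, and let $\Lambda$ be the cumulant generating function of $\nu_0$. Then $\Lambda(t)=t^2/2+O(\alpha|t|^3+t^4)$.

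Consider three laws for $X_i$: its true law, the exponential tilt $e^{\Delta_ix-\Lambda(\Delta_i)}\nu_0(dx)$, and the linear tilt $(1+\Delta_ix)\nu_0(dx)$. Each has mean $\Delta_i(1+O(\alpha^q))$. The KL divergences between the three product laws are therefore $O(\alpha^{2q}d)=o(1)$. We use the exponential tilt, except in Lemma 7.

By our supposition, a kernel produces from $Z$ a tensor $W$ with entries $\pm1+O(\alpha)$ such that
$$\|\mathrm{Law}(g,W)-\mathrm{Law}(g,X)\|_{\rm TV}\to0.\tag{8}$$
For a tensor $w$, let $\mu_w$ have density proportional to $e^{H_w}$ on $\Omega$, where
$$H_w(g)=-\tfrac12\|g\|^2+\langle w,\Delta(g)\rangle-\tfrac12\|\Delta(g)\|_F^2.$$
The law of $g$ given $(Z,W)$ is $\mu_Z$. By (7), the law of $g$ given $X$ has density $1+o(1)$ relative to $\mu_X$, uniformly.

For a partition $\mathcal P$ of $[K]$, let $\|w\|_{\mathcal P}$ be the spectral norm after merging the modes within each part. Let $b(\mathcal P)$ be the size of a largest part. Call $w$ *good* if $\|w\|_{\mathcal P}\le Cd^{b(\mathcal P)/2}$ for all $\mathcal P$. By Lemma 1 and (8), for a large constant $C$, the tensors $X,Z,W$ are good with probability tending to one.

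For good $w$, the measure $\mu_w$ is log-concave. Indeed,
$$\nabla^2H_w=-\mathrm{Id}-(\nabla\Delta)^\top\nabla\Delta+\langle w-\Delta,\nabla^2\Delta\rangle,$$
and on $\Omega$ the last term has norm $O(\sqrt d\,\theta\varepsilon^2d^{(K-2)/2})=O(\varepsilon\sqrt{J_1/d})=o(1)$.

**Step 3: Score statistics.** For $B\subset[K]$, let $\nabla_B$ be the tensor of mixed derivatives with one derivative in each $g_k$, $k\in B$. Define
$$F_k(w,g)=\frac{e^{-H_w}}{\sqrt d}\sum_{i=1}^d\frac{\partial^2e^{H_w}}{\partial g_{k,i}^2},\qquad S(w,g)=\frac{(-1)^Ke^{-H_w}}{\sqrt N}\big\langle w,\nabla_{[K]}e^{H_w}\big\rangle.$$
Both are polynomials of bounded degree in $g$. For good $z$ and $w$, put $\ell=H_z-H_w=\langle z-w,\Delta\rangle$ and $r_B=\nabla_B\ell$, and abbreviate $r_{\{k\}}$ to $r_k$. We claim that
$$\int F_k(w,\cdot)\,d\mu_z=\frac1{\sqrt d}\int\|r_k\|^2\,d\mu_z+\mathrm{err},\tag{9}$$
$$\int S(w,\cdot)\,d\mu_z=\frac1{\sqrt N}\sum_{\mathcal P}\int\Big\langle w,\bigotimes_{B\in\mathcal P}r_B\Big\rangle d\mu_z+\mathrm{err},\tag{10}$$
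where $|\mathrm{err}|\le d^{O(1)}\mu_z(\Omega\setminus\frac12\Omega)$.

To prove this, take a smooth $\psi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Insert the cutoff
$$\chi(g)=\prod_{k,i}\psi(g_{k,i}/\log d)\prod_k\psi\big(\|g_k\|^2/(4d)\big),$$
which equals one on $\frac12\Omega$ and vanishes outside $\Omega$. Integration by parts moves the derivatives from $e^{H_w}$ to $\chi e^\ell$. The function $\ell$ is affine in each $g_k$, and $e^{-\ell}\nabla_{[K]}e^\ell=\sum_{\mathcal P}\bigotimes_{B\in\mathcal P}r_B$. This gives the displayed terms. Every other term is supported outside $\frac12\Omega$ and is polynomially bounded on $\Omega$, which proves the claim.

The prior probability of $\Omega\setminus\frac12\Omega$ is smaller than any power of $1/d$. So the errors are $o_P(1)$ for both $z=Z$ and $z=X$.

**Step 4: Matching conditional means.** Taking $z=w=X$ gives $\ell=0$. Thus $F_k(X,\cdot)$ and $S(X,\cdot)$ have means $o_P(1)$ under $\mu_X$.

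Let $F$ be either statistic. Let $\nu$ be the law of $F(X,\cdot)$ under $\mu_X$, and let $\nu'$ be the law of $F(W,\cdot)$ under $\mu_Z$. By Step 2, both $\mathbb E\nu$ and $\mathbb E\nu'$ are within $o(1)$ in total variation of the law of $F(X,g)$ under the linear tilt. That law has a bounded first absolute moment by Lemma 7. Lemma 6 gives the following conclusion.

> (∗) The variables $\int F(W,\cdot)\,d\mu_Z$ are tight, and each subsequential limit in distribution has expectation zero.

From now on, $z=Z$ and $w=W$. The main term in (9) is nonnegative, so (∗) forces it to tend to zero in probability. Lemma 3 and Markov's inequality then give, for every fixed $p$,
$$\big\|\,\|r_k\|^2\big\|_{L^p(\mu_Z)}=o_P(\sqrt d).\tag{11}$$

**Step 5: The contradiction.** The tensor $r_B$ is $\theta\varepsilon^{|B|}(Z-W)$ contracted with $a_k$ for each $k\notin B$. When $Z$ and $W$ are good, this gives on $\Omega$
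$$\|r_B\|_F^2\lesssim J_{|B|}\lesssim d^{(K-|B|)/(K-1)}.\tag{12}$$
Consider a partition $\mathcal P$ with at least two parts, and let $B_0$ be a largest part. The square of its normalized integrand in (10) is at most a constant times
$$d^{|B_0|-K}\prod_{B\in\mathcal P}\|r_B\|_F^2.\tag{13}$$
For $K=2$, the integral of (13) is $o_P(1)$ by (11). For $K\ge3$, inserting (12) bounds (13) by a constant times
$$\prod_{B\ne B_0}d^{K/(K-1)-|B|}.$$
Each factor with $|B|\ge2$ is at most $d^{-1/2}$. Each factor with $|B|=1$ is at most $d^{1/2}$, and it becomes $o_P(1)$ when we use (11) in place of (12). By Hölder's inequality, every partition with at least two parts thus contributes $o_P(1)$ to (10).

For the remaining partition, $r_{[K]}=(Z-W)/\sqrt N$. Since $|W_i|=1+O(\alpha)$,
$$\int S(W,\cdot)\,d\mu_Z=\frac{\langle W,Z-W\rangle}N+o_P(1)\le\frac1N\sum_i|Z_i|-1+o_P(1)=\sqrt{2/\pi}-1+o_P(1).$$
Every subsequential limit is therefore strictly negative, contradicting (∗). ∎

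## 5 Conclusions

For well-conditioned signals, the agreement of binary and Gaussian rates extends to all bounded decision problems in an explicit SNR window. It does not extend to any other SNR at or above the estimation threshold, and it never extends for matrices.

Three questions remain. The lower bounds show that the Le Cam distance does not vanish, but they do not identify its limit. They also leave out signals below the estimation threshold. Finally, the randomizations in Theorem 1 use an exhaustive preliminary search, and we make no claim that they are computationally efficient.

## A Technical Lemmas

The first three lemmas are known results, stated in the forms we use.

**Lemma 1** (Tomioka and Suzuki, 2014). *Let $E$ be an $n_1\times\cdots\times n_p$ tensor of fixed order with independent, centered, uniformly sub-Gaussian entries. Then $\|E\|_\sigma\le C(\sum_kn_k)^{1/2}$ with probability at least $1-2\exp(-\sum_kn_k)$.*

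**Lemma 2** (Tropp, 2012, Theorem 1.1). *Let $M$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$. Suppose the eigenvalues of $\mathbb EM$ lie in $[0.9s,1.1s]$. Then those of $M$ lie in $[s/2,2s]$ with probability at least $1-2ne^{-s/(Cb)}$, where $C$ is absolute.*

**Lemma 3** (Carbery and Wright, 2001, Theorem 8). *Let $\mu$ be a log-concave probability measure and $F$ a polynomial of degree at most $m$. If $\mu(|F|\le t)\ge1/2$, then $\|F\|_{L^p(\mu)}\le C_{m,p}\,t$ for every finite $p\ge1$. The constant does not depend on the dimension.*

**Lemma 4.** *Let $\{0\}=V_0\subset\cdots\subset V_K=\mathbb R^n$ be subspaces with orthogonal projectors $\Gamma_j$. For every positive definite $D$ there is an orthogonal $O$, continuous in $D$, with the following property. If $c>0$ and $c^2/2\le\|Dv\|^2\le2c^2$ for all unit $v\in V_j$, then*
$$\|Dx-cOx\|\le5c^{-1}\|\Gamma_j(D^2-c^2)x\|\qquad\text{for all }x\in V_j\ominus V_{j-1}.$$

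*Proof.* Let $\Pi$ project onto $DV_{j-1}$, and let $G$ be the restriction of $(\mathrm{Id}-\Pi)D$ to $V_j\ominus V_{j-1}$. It is injective, with range $DV_j\ominus DV_{j-1}$. Define $O=G(G^\top G)^{-1/2}$ on this subspace. The ranges for different $j$ are orthogonal, so $O$ is orthogonal. Its formula is continuous in $D$.

Put $y=\Gamma_j(D^2-c^2)x$. For $v\in V_{j-1}$ we have $\langle Dx,Dv\rangle=\langle y,v\rangle$, so $\|\Pi Dx\|\le\sqrt2\|y\|/c$. For a unit vector $x'\in V_j\ominus V_{j-1}$,
$$\langle(G^\top G-c^2)x,x'\rangle=\langle y,x'\rangle-\langle\Pi Dx,Dx'\rangle\le3\|y\|.$$
Consequently,
$$\|Gx-cOx\|=\big\|\{(G^\top G)^{1/2}+c\}^{-1}(G^\top G-c^2)x\big\|\le3\|y\|/c.$$
Adding the two bounds proves the claim. ∎

**Lemma 5.** *Assume (C1)–(C3). From either a binary or a Gaussian observation of a regular tensor, there is an estimator $\Theta'$ such that $\|\Theta'-\Theta\|_\circ\le L_0$ with probability tending to one, uniformly. Here $L_0$ is a constant.*

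*Proof.* Write the observation as $Y=m(\Theta)+E$, where $m$ is $2f-1$ or the identity. On $[-\alpha,\alpha]$ we have $m'\ge1/2$ and $|m(\theta)-\theta|\lesssim\alpha^{1+q}=o(d^{-3/4})$.

Let $Q_k=\prod_{l\ne k}P_l$. Its rows have norm $O(d^{-(K-1)/2})=O(1/d)$. By Lemma 1 and a sub-Gaussian union bound, with probability tending to one,
$$\|Y-m(\Theta)\|_\sigma<C\sqrt d,\qquad\max_k\|Q_k(Y-\Theta)\|_{\max}<d^{-3/4}.\tag{14}$$
Fix a countable dense set of regular tensors. Let $\Theta'$ be its first member satisfying (14) with its own projectors $Q_k'$, with a fixed default if none exists. On the event (14), one exists by continuity. Put $\Delta=\Theta'-\Theta$.

Projecting any tensor $M$ onto subspaces of dimension at most $2R$ in every mode leaves Frobenius norm at most $(2R)^{K/2}\|M\|_\sigma$. Since $\Delta$ has rank at most $2R$,
$$\tfrac12\|\Delta\|_F^2\le\langle m(\Theta')-m(\Theta),\Delta\rangle\lesssim\sqrt d\,\|\Delta\|_F.$$
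Thus $\|\Delta\|_F\lesssim\sqrt d$, and (2) gives $\|P_l'-P_l\|\lesssim\sqrt d/\lambda$.

For the maximum norm, write
$$Q_k'\Delta=Q_k'(\Theta'-Y)+Q_k'Q_k(Y-\Theta)+Q_k'(Q_k'-Q_k)\{m(\Theta)-\Theta\}+Q_k'(Q_k'-Q_k)E.$$
The first three terms have entries $O(d^{-3/4})$. In the fourth, telescope $Q_k'-Q_k$ into Kronecker products. Each product has factors of rank at most $2R$, one of which has norm $O(\sqrt d/\lambda)$. Every mode-$k$ slice of $(Q_k'-Q_k)E$ therefore has Frobenius norm $O(d/\lambda)$. The fourth term thus has entries $O(d^{(3-K)/2}/\lambda)$, which is $O(d^{-3/4})$ by (C3).

Finally, $(\mathrm{Id}-P_k)\Theta=0$ and $Q_k'\Theta'=\Theta'$ imply $(\mathrm{Id}-P_k)\Delta=(\mathrm{Id}-P_k)Q_k'\Delta$. Telescoping gives
$$\Delta=P_1\cdots P_K\Delta+\sum_kP_1\cdots P_{k-1}(\mathrm{Id}-P_k)Q_k'\Delta.$$
Hence $\|\Delta\|_{\max}\lesssim d^{-K/2}\|\Delta\|_F+d^{-3/4}\lesssim d^{-3/4}$. ∎

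**Lemma 6.** *Let $\nu_d$ and $\nu_d'$ be random probability measures on $\mathbb R$ with finite means. With probability tending to one, suppose each is the law of a polynomial of bounded degree under a log-concave measure. Suppose $\mathbb E\nu_d$ and $\mathbb E\nu_d'$ are within $o(1)$ in total variation of a common law $\bar\nu_d$ with bounded first absolute moment. If the mean of $\nu_d$ tends to zero in probability, then the means of $\nu_d'$ are tight, and each of their subsequential limits has expectation zero.*

*Proof.* On the exceptional events, replace the measures by the point mass at zero. Their expectations are tight, so the random measures are tight in the weak topology. From any subsequence, extract a further one along which $\bar\nu_d\to\bar\nu$ weakly and $\nu_d,\nu_d'$ converge in distribution to $\nu,\nu'$. Then $\mathbb E\nu=\mathbb E\nu'=\bar\nu$, and $\bar\nu$ has a finite first absolute moment.

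By Skorokhod's representation, we may take the convergence to be almost sure. Along a weakly convergent sequence, a fixed bounded interval eventually has mass at least $1/2$. Lemma 3 then bounds the second moments. So the means of $\nu_d$ and $\nu_d'$ converge almost surely to those of $\nu$ and $\nu'$. The mean of $\nu$ is zero, and Fubini's theorem gives
$$\mathbb E\int x\,d\nu'=\int x\,d\bar\nu=\mathbb E\int x\,d\nu=0.\qquad∎$$

**Lemma 7.** *In the setting of Section 4.3, draw $g$ from the prior and $X$ from the linear tilt. Then $\mathbb E|F_k(X,g)|+\mathbb E|S(X,g)|=O(1)$.*

*Proof.* The prior has density at most $2$ relative to the standard Gaussian law. Given $g$, the entries of $\xi=X-\Delta$ are independent, centered, bounded and two-valued. Their variances are $s_i^2=1+O(\alpha|\Delta_i|)$, and $\xi_i^2=s_i^2+\gamma_i\xi_i$ with $\gamma_i$ bounded.

Write $a_B=\bigotimes_{k\in B}a_k$. Differentiating $H_w$ and then setting $w=X$ gives
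$$v_B:=\nabla_BH_X=\theta\varepsilon^{|B|}\xi[a_{B^c}]-u_B.$$
Here $\xi[a_{B^c}]$ denotes contraction over the modes outside $B$, and
$$u_{\{k\}}=g_k,\qquad u_B=(2^{|B|-1}-1)\,\theta^2\varepsilon^{|B|}\Big(\prod_{k\notin B}\|a_k\|^2\Big)a_B\quad(|B|\ge2).$$

In every fixed $L^p$, we claim that
$$(v_B)_i=O(1),\qquad |\langle a_B,v_B\rangle|+|\langle\mathbf 1,v_B\rangle|=O\big((\varepsilon d)^{|B|}\big).\tag{15}$$
The noise terms are sub-Gaussian, with variance proxies $O(J_{|B|}/d^{|B|})$ and $O(J_{|B|})$, respectively. For a singleton, $\langle\mathbf 1,g_k\rangle=O(\sqrt d)$ in $L^p$, and $\varepsilon\|g_k\|^2=O(\varepsilon d)$. For $|B|\ge2$, the entries of $u_B$ are $O(J_1/d^{|B|})$. Together with (6), these bounds prove (15).

*The statistic $F_k$.* We have $\sqrt d\,F_k=\|v_k\|^2-d(1+\omega)$, where $\omega=\theta^2\varepsilon^2\prod_{l\ne k}\|a_l\|^2=O(1)$. Given $g$, the coordinates of $v_k$ are independent. So $\|v_k\|^2$ has conditional mean $\|g_k\|^2+d\omega(1+O(\alpha^2))$ and conditional variance $O(d)$. Since $\alpha^2\sqrt d\to0$ and $\mathbb E\big|\|g_k\|^2-d\big|=O(\sqrt d)$, we obtain $\mathbb E|F_k|=O(1)$.

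*The statistic $S$.* Up to sign, $\sqrt N\,S$ is the sum over partitions $\mathcal P$ of $\langle\Delta+\xi,T\rangle$, where $T=\bigotimes_{B\in\mathcal P}v_B$. By (15),
$$\langle\Delta,T\rangle=\theta\prod_B\langle a_B,v_B\rangle-\theta\prod_B\langle\mathbf 1,v_B\rangle$$
has $L^1$ norm $O(\theta(\varepsilon d)^K)=O(\sqrt N)$.

It remains to bound $\langle\xi,T\rangle$. Each factor of $T_i$ is affine in $\xi_i$, with slope $O(\theta\varepsilon)$. Let $T_i^0$ and $T_i^1$ be the value and derivative of $T_i$ at $\xi_i=0$. Taylor expansion, the identity for $\xi_i^2$, and $\|\Delta_i\|_{L^2}\lesssim\theta\varepsilon$ give
$$\langle\xi,T\rangle=\sum_i\xi_i(T_i^0+\gamma_iT_i^1)+\sum_i\frac{\partial T_i}{\partial\xi_i}+\mathrm{rem},$$
where $\mathbb E|\mathrm{rem}|\lesssim N\theta^2\varepsilon^2=J_1\lesssim\sqrt N$.

Given $g$, expand the first sum in the orthogonal basis $\prod_{j\in A}\xi_j$, $A\subset[d]^K$. Its $i$th summand uses only sets with $i\in A$ and $|A|\le K+1$. Each basis element therefore occurs in at most $K+1$ summands. By Cauchy–Schwarz and (15), the first sum has second moment $O(N)$.

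The second sum equals
$$\sum_{B\in\mathcal P}\theta(\varepsilon d)^{|B|}\prod_{B'\ne B}\langle a_{B'},v_{B'}\rangle,$$
which has $L^1$ norm $O(\sqrt N)$ by (15). ∎
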